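\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}

\title{LAN property for a L\'evy process observed at arbitrary times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a L\'evy process with unknown drift, diffusion coefficient and jump parameters, observed on an arbitrary deterministic grid. The gaps $\Delta_k$ between observations may shrink, grow, or do both within one sample. Under moment and regularity assumptions on the L\'evy measures, we give a condition on the gaps that is necessary and sufficient for local asymptotic normality (LAN), and we identify the rates and the Fisher information. For a Brownian motion plus a compensated Poisson process, the condition is that $\sum_k\min(\Delta_k,1)$ and $\sum_k\min(1,1/\Delta_k)$ both tend to infinity. The proof represents the score as the conditional expectation of a Poisson integral plus a Hermite series, which gives estimates that are uniform in the length of the gap.

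\medskip
\noindent{\bf R\'esum\'e.} {\bf Propri\'et\'e LAN pour un processus de L\'evy observ\'e \`a des instants arbitraires.} Nous donnons une condition n\'ecessaire et suffisante sur une grille d'observation d\'eterministe pour qu'une famille r\'eguli\`ere de processus de L\'evy avec partie brownienne soit localement asymptotiquement normale. Les vitesses et l'information de Fisher sont d\'etermin\'ees.
\end{abstract}

\section{Introduction and main result}

Let $\Lambda$ be an open subset of $\R^d$, $d\geq1$, and let $(\nu_\lambda)_{\lambda\in\Lambda}$ be measures on $\R\setminus\{0\}$ with finite second moment and possibly infinite mass. To each $\vartheta=(\theta,\sigma^2,\lambda)$ in $\Theta:=\R\times(0,\infty)\times\Lambda$ we attach the process
\begin{equation}\label{model}
X_t=x+\theta t+\sigma B_t+\int_0^t\!\!\int y\,\widetilde N(ds,dy).
\end{equation}
Here $B$ is a standard Brownian motion and $\widetilde N$ is an independent compensated Poisson measure with intensity $ds\,\nu_\lambda(dy)$. The data are $X^n=(X_{t_1},\dots,X_{t_n})$, where the times $0=t_0<t_1<\dots<t_n$ are deterministic and may depend on $n$. No assumption is made on the gaps $\Delta_k:=t_k-t_{k-1}$. We write $\P^n_\vartheta$ for the law of $X^n$ and $p(\cdot\,;\vartheta)$ for its density.

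Fix $\vartheta_0=(\theta_0,\sigma_0^2,\lambda_0)$ and put $\nu:=\nu_{\lambda_0}$. With $\mu_l(\lambda):=\int y^l\,d\nu_\lambda$, define
\begin{equation}\label{K}
K_0:=\sigma^2,\qquad K_1:=\theta,\qquad K_2:=\sigma^2+\mu_2(\lambda),\qquad K_l:=\mu_l(\lambda)\quad(l\geq3).
\end{equation}
For $l\geq1$, $K_l$ is the $l$-th cumulant of $X_1-x$. We work under three assumptions.

\begin{itemize}
\item[(A1)] For some $m\geq3$, the integral $\int|y|^m d\nu_\lambda$ is finite and $\mu_2,\dots,\mu_m$ are $C^1$ near $\lambda_0$, and $\nabla\mu_3(\lambda_0),\dots,\nabla\mu_m(\lambda_0)$ span $\R^d$. We take the least such $m$. We let $m'\in\{2,\dots,m\}$ be the least integer such that $\nabla\mu_2(\lambda_0),\dots,\nabla\mu_{m'}(\lambda_0)$ span $\R^d$.
\item[(A2)] With $q(y):=1+|y|^{2m-2}$, there is $\varphi\in L^2(q\nu)^d$ such that, as $\lambda\to\lambda_0$,
\[
\int q\,\Big(\sqrt{d\nu_\lambda}-\big(1+\tfrac12(\lambda-\lambda_0)^\T\varphi\big)\sqrt{d\nu}\Big)^2=o(|\lambda-\lambda_0|^2).
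\]
\item[(A3)] The Jacobian matrix of each subfamily of $K_0,\dots,K_m$ has constant rank near $\vartheta_0$.
\end{itemize}
Since rank is lower semicontinuous, (A3) holds on a dense open subset of any open set where the $K_j$ are $C^1$. It holds everywhere if $\nu_\lambda$ is linear in $\lambda$.

Our definition of LAN allows any norming and any change of coordinates. We say that \emph{the LAN property holds at $\vartheta_0$} if there are homeomorphisms $\chi_n$ from open subsets of $\R^{d+2}$, which eventually contain any given ball, onto open subsets of $\Theta$, such that $\chi_n(0)=\vartheta_0$ and, for every bounded sequence $(z_n)$,
\[
\chi_n(z_n)\to\vartheta_0,\qquad
\log\frac{p(X^n;\chi_n(z_n))}{p(X^n;\vartheta_0)}=z_n^\T\zeta'_n-\frac12|z_n|^2+o_\P(1),
\]
where $\zeta_n'$ does not depend on $(z_n)$ and converges in law to $\mathcal N(0,\mathrm{Id})$. Stochastic limits are taken under $\P^n_{\vartheta_0}$.

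The grid enters through the weights
\[
\omega_0(\Delta):=1\wedge\Delta^{2-m},\qquad \omega_l(\Delta):=\Delta\wedge\Delta^{2-l}\quad(1\leq l\leq m),\qquad W_{j,n}:=\sum_{k=1}^n\omega_j(\Delta_k).
\]
List the indices $0,\dots,m$ by non-increasing value of $W_{j,n}$, breaking ties in any way. Keep an index $j$ whenever $\nabla K_j(\vartheta_0)$ is not in the span of the gradients already kept. By (A1), this gives a set $\A_n$ of $d+2$ indices, and $(K_j)_{j\in\A_n}$ is a system of coordinates near $\vartheta_0$. For $z=(z_j)_{j\in\A_n}$, let $\vartheta_n(z)$ be the point near $\vartheta_0$ determined by
\[
K_j(\vartheta_n(z))=K_j(\vartheta_0)+\frac{z_j}{\sqrt{W_{j,n}}},\qquad j\in\A_n .
\]
Let $\zeta_n$ be the gradient of $z\mapsto\log p(X^n;\vartheta_n(z))$ at $z=0$. Its covariance matrix $\Gamma_n$ is the Fisher information in the parameter $z$.

\begin{theorem}\label{main}
Assume {\rm(A1)--(A3)}. The LAN property holds at $\vartheta_0$ if and only if
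\begin{equation}\label{cond}
\sum_{k=1}^n\big(\Delta_k\wedge\Delta_k^{2-m'}\big)\to\infty\qquad\text{and}\qquad\sum_{k=1}^n\big(1\wedge\Delta_k^{2-m}\big)\to\infty .
\end{equation}
More precisely, the following statements hold.
\begin{itemize}
\item[\rm(i)] The eigenvalues of $\Gamma_n$ lie in a compact subset of $(0,\infty)$ that depends neither on $n$ nor on the grid. Under \eqref{cond}, $\Gamma_n^{-1/2}\zeta_n$ converges in law to $\mathcal N(0,\mathrm{Id})$ and, for every bounded sequence $(z_n)$,
\begin{equation}\label{lan}
\log\frac{p(X^n;\vartheta_n(z_n))}{p(X^n;\vartheta_0)}=z_n^\T\zeta_n-\frac12z_n^\T\Gamma_nz_n+o_\P(1).
\end{equation}
\item[\rm(ii)] If \eqref{cond} fails, then no estimator of $\vartheta$ is consistent at all points of a neighbourhood of $\vartheta_0$.
\end{itemize}
\end{theorem}

For equal gaps $\Delta_k=\Delta_n$, condition \eqref{cond} reads $n\Delta_n\to\infty$ and $n/\Delta_n^{m-2}\to\infty$. The information has an explicit limit when all the gaps are short or all are long.

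\begin{corollary}\label{limits}
Assume {\rm(A1)--(A3)} and put $c:=K_2(\vartheta_0)$.
\begin{itemize}
\item[\rm(i)] Suppose $\max_k\Delta_k\to0$ and $t_n\to\infty$. For $z=(u,v,w)$, replace $\vartheta_n(z)$ by $\vartheta_0+(u/\sqrt{t_n},v/\sqrt n,w/\sqrt{t_n})$. Then \eqref{lan} holds, $\zeta_n\to\mathcal N(0,\Gamma)$ in law, and $\Gamma_n\to\Gamma$, where
\[
z^\T\Gamma z=\frac1{\sigma_0^2}\Big(u-\int y\,w^\T\varphi\,d\nu\Big)^2+\frac{v^2}{2\sigma_0^4}+\int(w^\T\varphi)^2d\nu .
\]
\item[\rm(ii)] Suppose $\min_k\Delta_k\to\infty$ and $\sum_k\Delta_k^{2-m}\to\infty$. List the indices in the order $1,\dots,m,0$. The resulting set $\A\subset\{1,\dots,m\}$ does not depend on $n$, the rate attached to $K_l$ is $(\sum_k\Delta_k^{2-l})^{1/2}$, and
\[
\Gamma_n\to\mathrm{diag}\Big(\frac1{l!\,c^l}\Big)_{l\in\A}.
\]
\end{itemize}
\end{corollary}

The next statement concerns the model of Kohatsu-Higa, Nualart and Tran \cite{KNT14}.

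\begin{corollary}\label{poisson}
Let $\nu_\lambda=\lambda\delta_1$, $\lambda>0$, and $c=\sigma_0^2+\lambda_0$. At every $\vartheta_0$, the LAN property holds if and only if
\[
\sum_{k=1}^n(\Delta_k\wedge1)\to\infty\qquad\text{and}\qquad\sum_{k=1}^n(1\wedge\Delta_k^{-1})\to\infty .
\]
\begin{itemize}
\item[\rm(i)] If $\Delta_k=\Delta_n\to\infty$ and $n/\Delta_n\to\infty$, it holds for $(\theta,\sigma^2+\lambda,\lambda)$ with rates $(\sqrt{n\Delta_n},\sqrt n,\sqrt{n/\Delta_n})$ and information $\mathrm{diag}(1/c,\,1/(2c^2),\,1/(6c^3))$.
\item[\rm(ii)] If $\lfloor n/2\rfloor$ gaps equal $n^{-2}$ and the others equal $n^2$, it holds for $(\theta,\sigma^2+\lambda,\sigma^2)$ with rates $(\sqrt{t_n},\sqrt{n/2},\sqrt{n/2})$ and information $\mathrm{diag}(1/c,\,1/(2c^2),\,1/(2\sigma_0^4))$.
\end{itemize}
\end{corollary}

In case (ii), neither half of the increments satisfies \eqref{cond}. Together they give the rate $\sqrt n$ for $\lambda$, because the short gaps measure $\sigma^2$ and the long ones measure $\sigma^2+\lambda$.

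Here are three other families covered by the theorem. For $\nu_\lambda(dy)=e^{-\lambda y}y^{-1-\alpha}{\bf 1}_{y>0}\,dy$ with $\lambda>0$ and known $\alpha\in[0,2)$, the activity is infinite, $\varphi(y)=-y$, and $(m',m)=(2,3)$. For $\nu_\lambda=\lambda(\delta_1+\delta_{-1})$, we have $(m',m)=(2,4)$. For Merton's model $\nu_\lambda=\lambda_1\mathcal N(\lambda_2,\lambda_3)$, the assumptions hold with $(m',m)=(4,5)$ outside a proper algebraic set. Indeed, the $\mu_l$ are polynomials in $\lambda$, and the Jacobian determinants of $(\mu_2,\mu_3,\mu_4)$ and $(\mu_3,\mu_4,\mu_5)$ equal $1$ at $(1,1,0)$.

The main theorem of \cite{KNT14} treats $\nu_\lambda=\lambda\delta_1$ with equal gaps satisfying $\Delta_n\to0$ and $n\Delta_n\to\infty$. It follows from Corollary \ref{limits}(i) with $\varphi=1/\lambda_0$, after passing from $\sigma^2$ to $\sigma$. That theorem was later extended to ergodic equations with jumps in \cite{KNT17}, \cite{Tran} and \cite{OU23}. These papers allow state-dependent coefficients, which we do not consider, but they keep equidistant high-frequency sampling. For L\'evy processes, the Fisher information as the step tends to zero is studied in \cite{AJ08}, and information bounds for a fixed step are given in \cite{Trabs}.

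The closest works on long gaps are those of Duval and Hoffmann \cite{DH11} and Duval \cite{D14}. Both concern compound Poisson processes with equal gaps and no Brownian part. The first proves LAN for the intensity of jumps of size $\pm1$ when the step tends to zero, to a constant, or sufficiently fast to infinity. The second shows that the information degenerates as the step grows, and that consistent estimation becomes impossible when $\Delta_n$ is large compared with $\sqrt{n\Delta_n}$. This is the same threshold as in Corollary \ref{poisson}(i). To our knowledge, the criterion \eqref{cond}, the expansion \eqref{lan} on arbitrary grids and the joint limit in Corollary \ref{limits}(ii) are new. We do not construct estimators here.

The idea of writing the score as a conditional expectation comes from Gobet \cite{G01} and \cite{KNT14}. On a long gap, the random variable used in \cite{KNT14} has variance of order $\Delta$ in the direction where the information is only of order $1/\Delta$. We therefore use another one, in which the effect of all jumps smaller than $\sqrt\Delta$ is transferred to the Brownian increment by a Hermite series. Its variance has the right order for every $\Delta$. Related expansions in cumulants are used for total variation bounds in \cite{CDM21}. The second derivative of the density is controlled by cutting the gap in two, a device familiar from the study of Fisher information in the central limit theorem \cite{BCG14}. Finally, a few very long gaps may carry most of the information on $\theta$. Lindeberg's condition then fails, and we treat these gaps by a local limit theorem.

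\section{Preliminaries}

This section deals with a single increment $X_\Delta$, and we take $x=0$. A \emph{triplet} is $\tau=(\theta,a,\nu)$ with $a=\sigma^2>0$ and $\int(y^2+|y|^m)\,d\nu<\infty$. We define $K_j(\tau)$ as in \eqref{K}. Under $\tau$, the variable $X_\Delta$ has a positive density $p^\tau_\Delta$ and characteristic function $e^{\Delta\psi_\tau}$, where
\[
\psi_\tau(\xi)=\ii\theta\xi-\tfrac12a\xi^2+\int(e^{\ii\xi y}-1-\ii\xi y)\,d\nu .
\]
In Proposition \ref{score} and Lemmas \ref{hell} and \ref{second}, the constant $C$ depends only on $m$ and on upper bounds for $1/a$ and $\int y^2d\nu$. In particular it does not depend on $\Delta$.

A \emph{direction} at $\tau$ is $h=(u,v,g)$ with $u,v\in\R$ and $\|g\|^2:=\int qg^2d\nu<\infty$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\int|y|^l|g|\,d\nu\leq\Big(\int y^2d\nu\Big)^{1/2}\|g\|,\qquad1\leq l\leq m .
\end{equation}
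Set $\dot K_0(h):=v$, $\dot K_1(h):=u$, $\dot K_2(h):=v+\int y^2g\,d\nu$ and $\dot K_l(h):=\int y^lg\,d\nu$ for $3\leq l\leq m$. Set also
\[
\psi_h(\xi):=\ii u\xi-\tfrac12v\xi^2+\int(e^{\ii\xi y}-1-\ii\xi y)g\,d\nu,\qquad
|h|_\Delta^2:=\sum_{j=0}^m\omega_j(\Delta)\dot K_j(h)^2+\omega_m(\Delta)\|g\|^2 .
\]
Let $\dot p^h_\Delta$ be the function whose Fourier transform is $\Delta\psi_he^{\Delta\psi_\tau}$. The score and the information in the direction $h$ are
\[
S_\Delta(h):=\frac{\dot p^h_\Delta}{p^\tau_\Delta}(X_\Delta),\qquad I_\Delta(h):=\E\,S_\Delta(h)^2 .
\]
We have $|e^{\Delta\psi_\tau(\xi)}|\leq e^{-a\Delta\xi^2/2}$ and $\psi_h(\xi)=O(1+\xi^2)$. This justifies all the differentiations of Fourier inversion formulas made below.

Let $\gamma$ be the standard Gaussian density and define the Hermite polynomials by $\gamma^{(l)}=(-1)^l\He_l\,\gamma$. Put $G:=B_\Delta/\sqrt\Delta$. We recall that
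\[
\E\,\He_l(G)\He_{l'}(G)=l!\,{\bf 1}_{l=l'},\qquad \E\,e^{\ii\xi G}\He_l(G)=(\ii\xi)^le^{-\xi^2/2},\qquad \|\He_l(G)\|_{L^4}\leq3^{l/2}\sqrt{l!},
\]
the last bound being Gaussian hypercontractivity. Let $r:=0$ if $\Delta\leq1$ and $r:=\sqrt\Delta$ if $\Delta>1$. Define
\[
b_1:=\sqrt\Delta\Big(u-\int_{|y|>r}yg\,d\nu\Big),\qquad b_2:=v+\int_{|y|\leq r}y^2g\,d\nu,\qquad b_l:=\Delta^{1-l/2}\int_{|y|\leq r}y^lg\,d\nu\quad(l\geq3),
\]
and
\[
M:=\int_0^\Delta\!\!\int_{|y|>r}g(y)\,\widetilde N(ds,dy),\qquad Y:=M+\sum_{l\geq1}\frac{b_l}{l!\,a^{l/2}}\,\He_l(G).
\]

\begin{proposition}\label{score}
For every $\Delta>0$ we have $S_\Delta(h)=\E[Y\,|\,X_\Delta]$ and $\E S_\Delta(h)=0$. Moreover,
\begin{equation}\label{moments}
I_\Delta(h)\leq C|h|_\Delta^2,\qquad \E\,S_\Delta(h)^4\leq C\big(|h|_\Delta^4+\|g\|_\infty^2|h|_\Delta^2\big),
\end{equation}
the second bound being stated for bounded $g$. If $\Delta>1$ and $g_r(y):=g(y)(1\wedge|y|/r)$, then
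\begin{equation}\label{lead}
\Big\|Y-\sum_{l=1}^m\frac{\Delta^{1-l/2}\dot K_l(h)}{l!\,a^{l/2}}\He_l(G)\Big\|_{L^2}\leq C\Delta^{1-m/2}\|g_r\| .
\end{equation}
\end{proposition}

\begin{proof}
We first show that
\begin{equation}\label{coef}
\sup_l|b_l|\leq C|h|_\Delta\qquad\text{and}\qquad\E M^2\leq C|h|_\Delta^2 .
\end{equation}
If $\Delta\leq1$, then $b_2=v$, $b_l=0$ for $l\geq3$, and $|h|^2_\Delta\geq v^2+\Delta(u^2+\|g\|^2)$. So \eqref{coef} follows from \eqref{cs}. Let $\Delta>1$. We use $|y|^l\leq r^{l-m}|y|^m$ when $|y|>r$ and $l\leq m$, and $|y|^l\leq r^{l-m}|y|^m(|y|/r)$ when $|y|\leq r$ and $l>m$. Together with \eqref{cs}, this gives for all $l\geq1$
\[
\big|b_l-\Delta^{1-l/2}\dot K_l(h){\bf 1}_{l\leq m}\big|\leq\Delta^{1-m/2}\int|y|^m|g_r|\,d\nu\leq C\Delta^{1-m/2}\|g_r\| .
\]
Also $\E M^2=\Delta\int_{|y|>r}g^2d\nu\leq\Delta r^{2-2m}\|g_r\|^2=\Delta^{2-m}\|g_r\|^2$. These two bounds prove \eqref{coef} and \eqref{lead}.

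Since $\sum_l(3/a)^{l/2}/\sqrt{l!}<\infty$, the Hermite series in $Y$ converges in $L^4$, with norm at most $C|h|_\Delta$. For bounded $g$,
\[
\E M^4=3(\E M^2)^2+\Delta\int_{|y|>r}g^4d\nu\leq3(\E M^2)^2+\|g\|_\infty^2\E M^2 .
\]
Hence the bounds \eqref{moments} hold with $Y$ in place of $S_\Delta(h)$.

Finally, the exponential formula for Poisson integrals and the identity for $\E\,e^{\ii\xi G}\He_l(G)$ give
\[
\E\big[e^{\ii\xi X_\Delta}Y\big]=e^{\Delta\psi_\tau(\xi)}\Big(\Delta\int_{|y|>r}(e^{\ii\xi y}-1)g\,d\nu+\sum_{l\geq1}b_l\frac{(\ii\xi\sqrt\Delta)^l}{l!}\Big)=\Delta\psi_h(\xi)e^{\Delta\psi_\tau(\xi)} .
\]
Thus the signed measure $\E[Y;X_\Delta\in dx]$ has density $\dot p^h_\Delta$, which means that $S_\Delta(h)=\E[Y|X_\Delta]$. The variable $Y$ is centred, and Jensen's inequality gives \eqref{moments}.
\end{proof}

We deduce three lemmas. The Hellinger distance is $d_H(p,p'):=\|\sqrt p-\sqrt{p'}\|_{L^2(dx)}$. Its square is subadditive over products.

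\begin{lemma}\label{hell}
Let $\tau_i=(\theta_i,a_i,\nu_i)$, $i=0,1$, be two triplets, and let $D^2:=\int q\,(\sqrt{d\nu_1}-\sqrt{d\nu_0})^2$ be finite. For every $\Delta>0$,
\[
d_H(p_\Delta^{\tau_0},p_\Delta^{\tau_1})^2\leq C\Big(\sum_{j=0}^m\omega_j(\Delta)\big(K_j(\tau_1)-K_j(\tau_0)\big)^2+\omega_m(\Delta)D^2\Big).
\]
\end{lemma}

\begin{proof}
For $0<s<1$, let $\tau_s=(\theta_s,a_s,\nu_s):=(1-s)\tau_0+s\tau_1$. Consider the direction $h_s:=(\theta_1-\theta_0,a_1-a_0,g_s)$ at $\tau_s$, where $g_s:=d(\nu_1-\nu_0)/d\nu_s$. Then $\dot K_j(h_s)=K_j(\tau_1)-K_j(\tau_0)$. Since $\nu_s\geq(s\wedge(1-s))(\nu_0+\nu_1)$, we have
\[
\int qg_s^2\,d\nu_s\leq\frac{2D^2}{s\wedge(1-s)} .
\]
By Fourier inversion, $\partial_sp_\Delta^{\tau_s}=\dot p_\Delta^{h_s}$. Minkowski's inequality then gives
$d_H(p_\Delta^{\tau_0},p_\Delta^{\tau_1})\leq\frac12\int_0^1I_\Delta(h_s)^{1/2}ds$, where the information is computed at $\tau_s$. We conclude by \eqref{moments}, because $(s\wedge(1-s))^{-1/2}$ is integrable.
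\end{proof}

If $|v|\leq a/2$ and $\|g\|_\infty\leq1/2$, we write $\tau+h$ for the triplet $(\theta+u,a+v,(1+g)\nu)$.

\begin{lemma}\label{second}
For such $h$ and every $\Delta>0$,
\[
\int\Big(\sqrt{p_\Delta^{\tau+h}}-\sqrt{p^\tau_\Delta}-\frac{\dot p_\Delta^h}{2\sqrt{p_\Delta^\tau}}\Big)^2dx\leq C\big(|h|_\Delta^4+\|g\|_\infty^2|h|_\Delta^2\big).
\]
\end{lemma}

\begin{proof}
Put $p_s:=p_\Delta^{\tau+sh}$ for $s\in[0,1]$. Then $\partial_sp_s=\dot p_\Delta^{h_s}$, where $h_s:=(u,v,g/(1+sg))$ is a direction at $\tau+sh$. It satisfies $|h_s|_\Delta^2\leq2|h|_\Delta^2$, and its third component is bounded by $2\|g\|_\infty$.

The Fourier transform of $\partial_s^2p_s$ is $\Delta^2\psi_h^2e^{\Delta\psi_{\tau+sh}}$, so $\partial_s^2p_s=4\,\dot p_{\Delta/2}^{h_s}*\dot p_{\Delta/2}^{h_s}$. Let $S'$ and $S''$ be the scores of the increments over $[0,\Delta/2]$ and $[\Delta/2,\Delta]$, under $\tau+sh$. They are independent, and the last identity says that $(\partial_s^2p_s/p_s)(X_\Delta)=4\E[S'S''|X_\Delta]$. As $\omega_j(\Delta/2)\leq2^m\omega_j(\Delta)$, we obtain
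\[
\int\frac{(\partial_s^2p_s)^2}{p_s}\,dx\leq16\,I_{\Delta/2}(h_s)^2\leq C|h|_\Delta^4 .
\]
Now
\[
\partial_s^2\sqrt{p_s}=\sqrt{p_s}\,\Big(\frac{\partial_s^2p_s}{2p_s}-\frac14\Big(\frac{\partial_sp_s}{p_s}\Big)^2\Big).
\]
The result follows from the fourth moment bound in \eqref{moments}, Taylor's formula with integral remainder and Minkowski's inequality.
\end{proof}

\begin{lemma}\label{info}
Fix $\tau$, put $c:=K_2(\tau)$, and let $F$ be a finite-dimensional space of directions. The following hold uniformly in $h\in F$.
\begin{itemize}
\item[\rm(a)] As $\Delta\to0$,
$\displaystyle I_\Delta(h)=\frac{v^2}{2a^2}+\frac\Delta a\Big(u-\int yg\,d\nu\Big)^2+\Delta\int g^2d\nu+o(|h|_\Delta^2)$.
\item[\rm(b)] As $\Delta\to\infty$,
$\displaystyle I_\Delta(h)=\sum_{l=1}^m\frac{\Delta^{2-l}\dot K_l(h)^2}{l!\,c^l}+o(|h|_\Delta^2)$.
\item[\rm(c)] If $(\dot K_1,\dots,\dot K_m)$ is injective on $F$, then $|h|_\Delta^2\leq C_{\tau,F}\,I_\Delta(h)$ for all $\Delta>0$.
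\end{itemize}
\end{lemma}

\begin{proof}
(a) For $\Delta\leq1$, the main term is exactly $\E Y^2$, and $\E Y^2-I_\Delta(h)$ is the squared $L^2$ distance from $Y$ to the functions of $X_\Delta$. By linearity, it suffices to show that this distance tends to zero for each of $G$, $G^2-1$ and $M/\sqrt\Delta$, with $g\in L^2(\nu)$ fixed.

Dominated convergence gives $\Delta\int(e^{\ii\xi y/\sqrt\Delta}-1-\ii\xi y/\sqrt\Delta)\,d\nu\to0$. Hence $X_\Delta/\sqrt{a\Delta}-G\to0$ in probability, and $f(X_\Delta/\sqrt{a\Delta})-f(G)\to0$ in $L^2$ for bounded continuous $f$. Such functions are dense in $L^2(\gamma)$, which settles the first two cases.

For the third, by density we may take $g$ continuous with compact support in $\R\setminus\{0\}$. We have $\E M^2=\Delta\int g^2d\nu$. For bounded continuous $f$ vanishing near $0$, $\Delta^{-1}\E f(X_\Delta)\to\int f\,d\nu$ by \cite[Corollary 8.9]{Sato}; we apply this to $f=g^2$. By the Mecke formula,
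\[
\Delta^{-1}\E[g(X_\Delta)M]=\int g(y)\,\E\big[g(X_\Delta+y)-g(X_\Delta)\big]\,\nu(dy)\to\int g^2d\nu .
\]
Therefore $\E(M-g(X_\Delta))^2=o(\Delta)$.

(b) Let $f_\Delta$ be the density of $Z:=(X_\Delta-\theta\Delta)/\sqrt{c\Delta}$, and let $U_l:=\E[\He_l(G)|X_\Delta]$. Comparing Fourier transforms, we find $U_l=(a/c)^{l/2}(-1)^lf_\Delta^{(l)}(Z)/f_\Delta(Z)$. The characteristic function of $Z$ tends to $e^{-\xi^2/2}$ and is dominated by $e^{-a\xi^2/(2c)}$. So $f_\Delta^{(l)}\to\gamma^{(l)}$ uniformly, for each $l\geq0$. Since $U_l$ is bounded in $L^4$, it follows that
\begin{equation}\label{U}
U_l-(a/c)^{l/2}\He_l(Z)\to0\ \text{ in probability},\qquad\E\,U_lU_{l'}\to(a/c)^l\,l!\,{\bf 1}_{l=l'} .
\end{equation}
By dominated convergence, $\|g_r\|=o(\|g\|)$ uniformly on $F$. It remains to condition on $X_\Delta$ in \eqref{lead} and to use \eqref{U}.

(c) For small $\Delta$, use (a), the bound \eqref{cs}, and the equivalence of $\|\cdot\|$ and $\|\cdot\|_{L^2(\nu)}$ on a finite-dimensional space. For large $\Delta$, use (b) and the bound $v^2+\|g\|^2\leq C_{\tau,F}\sum_{l=1}^m\dot K_l(h)^2$, which follows from injectivity. For $\Delta$ in a compact subset of $(0,\infty)$, note that
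\[
I_\Delta(h)^{1/2}\geq\sup_{|\xi|\leq1}\big|\E\,e^{\ii\xi X_\Delta}S_\Delta(h)\big|\geq\Delta\inf_{|\xi|\leq1}|e^{\Delta\psi_\tau(\xi)}|\,\sup_{|\xi|\leq1}|\psi_h(\xi)| .
\]
The last supremum is a norm on $F$, because $\psi_h^{(l)}(0)=\ii^l\dot K_l(h)$ for $1\leq l\leq m$.
\end{proof}

\section{Proof of Theorem \ref{main}}

From now on $\tau:=(\theta_0,\sigma_0^2,\nu)$, $a:=\sigma_0^2$ and $c:=K_2(\vartheta_0)$. Gradients are taken at $\vartheta_0$. Constants may depend on the model and on the bounds assumed for the local parameters. For $e=(u,v,w)\in\R^{d+2}$, put $h(e):=(u,v,w^\T\varphi)$.

For $2\leq l\leq m$, we have
\[
\mu_l(\lambda)-\mu_l(\lambda_0)=2\int y^l\sqrt{d\nu}\,\big(\sqrt{d\nu_\lambda}-\sqrt{d\nu}\big)+\int y^l\big(\sqrt{d\nu_\lambda}-\sqrt{d\nu}\big)^2 .
\]
Since $y^{2l}/q\leq y^2$ and $|y|^l\leq q$, (A2) gives $\nabla\mu_l=\int y^l\varphi\,d\nu$. Thus $\dot K_j(h(e))=\nabla K_j^\T e$ for all $j$. The same computation with $e^{\ii\xi y}-1-\ii\xi y$ in place of $y^l$, followed by Fourier inversion, shows that $S_\Delta(h(e))$ is the derivative at $\vartheta_0$, in the direction $e$, of the log-density of an increment.

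Write $S_k(h)$ and $I_k(h)$ for the score and the information of the $k$-th increment, and set
\[
\mathcal S_n(h):=\sum_{k=1}^nS_k(h),\qquad\mathcal I_n(h):=\sum_{k=1}^nI_k(h),\qquad Q_n(e):=\sum_{j=0}^mW_{j,n}(\nabla K_j^\T e)^2 .
\]
The weights satisfy $W_{1,n}\geq\dots\geq W_{m,n}$ and $W_{0,n}\geq W_{m,n}$. By (A1), $\nabla K_1,\dots,\nabla K_m$ span $\R^{d+2}$. Hence Proposition \ref{score} and Lemma \ref{info}(c) give
\begin{equation}\label{equiv}
W_{m,n}|e|^2\leq CQ_n(e),\qquad \mathcal I_n(h(e))\asymp\sum_{k=1}^n|h(e)|_{\Delta_k}^2\asymp Q_n(e),
\end{equation}
where $\asymp$ means that the ratio is bounded above and below, uniformly in $e$, $n$ and the grid.

The following proposition contains the probabilistic part of the proof. It does not use (A3).

\begin{proposition}\label{core}
Let $e_n\to0$ in $\R^{d+2}$ and $\vartheta_n=\vartheta_0+e_n+o(|e_n|)$. Suppose that
\begin{equation}\label{hyp}
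Q_n(e_n)=O(1),\qquad\sum_{j=0}^mW_{j,n}\big(K_j(\vartheta_n)-K_j(\vartheta_0)-\nabla K_j^\T e_n\big)^2\to0 .
\end{equation}
Then, with $h_n:=h(e_n)$ and $L_n:=\log(p(X^n;\vartheta_n)/p(X^n;\vartheta_0))$,
\begin{equation}\label{concl}
L_n=\mathcal S_n(h_n)-\tfrac12\mathcal I_n(h_n)+o_\P(1),\qquad\E\,e^{\ii\xi\mathcal S_n(h_n)}-e^{-\xi^2\mathcal I_n(h_n)/2}\to0\quad\text{for all }\xi\in\R .
\end{equation}
\end{proposition}

\begin{proof}
In Steps 1 and 2, $h_n=(u_n,v_n,g_n)$ is any sequence of directions such that
\begin{equation}\label{nice}
|u_n|+|v_n|+\|g_n\|+\|g_n\|_\infty\to0,\qquad\sum_{k=1}^n|h_n|^2_{\Delta_k}=O(1).
\end{equation}
We prove \eqref{concl} when $L_n$ is the log-likelihood ratio of $\tau+h_n$ with respect to $\tau$. Let $\ell_k$ be the contribution of the $k$-th increment to $L_n$, and abbreviate $S_k=S_k(h_n)$ and $I_k=I_k(h_n)$. Fix $\xi$. Since $\omega_j\leq1$ for $j\neq1$, we have for all $\Delta$
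\begin{equation}\label{one}
|h_n|_\Delta^2\leq\Delta u_n^2+C(v_n^2+\|g_n\|^2).
\end{equation}

\emph{Step 1: the longest gaps.} Put
\[
\epsilon_k:=\E\big[1\wedge|\ell_k-S_k+\tfrac12I_k|\big]+\big|\E\,e^{\ii\xi S_k}-e^{-\xi^2I_k/2}\big|,\qquad\delta_n:=\max\{\epsilon_k:\Delta_k|u_n|\geq1\},
\]
with $\max\emptyset=0$. We claim that $\delta_n\to0$. Along any subsequence, choose $k=k_n$ with $\Delta_k|u_n|\geq1$. Then $\Delta:=\Delta_k\to\infty$ and $\Delta u_n^2$ is bounded. After a further extraction, $u_n\sqrt{\Delta/c}\to\beta\in\R$.

Let $Z$ and $U_1$ be as in the proof of Lemma \ref{info}(b), for this increment. The score in the direction $(u_n,0,0)$ is $u_n\sqrt{\Delta/a}\,U_1$. The score in the direction $(0,v_n,g_n)$ tends to zero in $L^2$, by \eqref{moments} and the argument giving \eqref{one}. By \eqref{U}, $S_k=\beta Z+o_\P(1)$ and $I_k\to\beta^2$.

Passing from $\tau$ to $\tau+h_n$ multiplies the characteristic function of $Z$ at the point $t$ by $\exp(\Delta\psi_{h_n}(t/\sqrt{c\Delta}))$, which tends to $e^{\ii\beta t}$. The new characteristic function is dominated by $e^{-at^2/(4c)}$. Hence the densities of $Z$ under $\tau$ and under $\tau+h_n$ converge uniformly to $\gamma$ and $\gamma(\cdot-\beta)$. It follows that $\ell_k=\beta Z-\beta^2/2+o_\P(1)$. As $Z$ is asymptotically standard normal, $\epsilon_k\to0$, and the claim is proved.

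Set $\eta_n:=\sqrt{\delta_n}+|u_n|+1/n$ and $\mathcal E_n:=\{k:\Delta_ku_n^2>\eta_n\}$. By \eqref{nice}, $\mathcal E_n$ has at most $C/\eta_n$ elements, and each of them satisfies $\Delta_k|u_n|\geq1$. Therefore
\begin{equation}\label{exc}
\sum_{k\in\mathcal E_n}\epsilon_k\leq C\delta_n/\eta_n\leq C\sqrt{\delta_n}\to0 .
\end{equation}

\emph{Step 2: the other gaps.} In this step, sums and maxima are over $k\notin\mathcal E_n$. We follow Le Cam's square-root argument, as in \cite[Theorem 7.2]{vdV}. By \eqref{one}, $\max|h_n|_{\Delta_k}\to0$. Put $V_k:=2(e^{\ell_k/2}-1)$ and $R_k:=V_k-S_k$. Proposition \ref{score} and Lemma \ref{second} give
\[
\sum\big(\E S_k^4+\E R_k^2\big)\leq C\big(\max|h_n|_{\Delta_k}^2+\|g_n\|_\infty^2\big)\sum|h_n|_{\Delta_k}^2\to0 .
\]
Consequently $\max|V_k|=o_\P(1)$, $\sum V_k^2=\sum I_k+o_\P(1)$ and $\sum\E V_k^2=\sum I_k+o(1)$. All the densities are positive, so $\E e^{\ell_k}=1$, and thus $\E R_k=\E V_k=-\frac14\E V_k^2$. By independence, $\sum R_k=-\frac14\sum I_k+o_\P(1)$. Expanding $\ell_k=2\log(1+V_k/2)$, we get
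\[
\sum\ell_k=\sum V_k-\tfrac14\sum V_k^2+o_\P(1)=\sum S_k-\tfrac12\sum I_k+o_\P(1).
\]
Moreover,
\[
\sum\big|\E\,e^{\ii\xi S_k}-e^{-\xi^2I_k/2}\big|\leq\sum\big(|\xi|^3\E|S_k|^3+\xi^4I_k^2\big)\to0,
\]
because $\sum\E|S_k|^3\leq(\sum I_k\sum\E S_k^4)^{1/2}$ and $I_k^2\leq\E S_k^4$. Combining these two displays with \eqref{exc} proves \eqref{concl} under \eqref{nice}.

\emph{Step 3: the parametric family.} We return to $e_n=(u_n,v_n,w_n)$ and $h_n=h(e_n)$. For $\varepsilon\in(0,1]$, choose a bounded $\varphi^\varepsilon\in L^2(q\nu)^d$ whose components are within $\varepsilon$ of those of $\varphi$ for $\|\cdot\|$, and such that
\[
\int y^l\varphi^\varepsilon\,d\nu=\int y^l\varphi\,d\nu,\qquad2\leq l\leq m .
\]
This is possible for the following reason. By \eqref{cs}, the map $g\mapsto(\int y^lg\,d\nu)_{2\leq l\leq m}$ is continuous on $L^2(q\nu)$. Its range is finite-dimensional, so it is also the image of the dense subspace of bounded functions. The map thus has a linear right inverse on its range with values in that subspace, and we use it to correct the moments of a truncation of $\varphi$.

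Put $h_n^\varepsilon:=(u_n,v_n,w_n^\T\varphi^\varepsilon)$. Then $\dot K_j(h_n^\varepsilon)=\dot K_j(h_n)$ for all $j$. By \eqref{equiv},
\[
\sum_{k=1}^n|h_n-h_n^\varepsilon|_{\Delta_k}^2\leq C\varepsilon^2W_{m,n}|e_n|^2\leq C\varepsilon^2 .
\]
Here and below, $C$ does not depend on $\varepsilon$. So $h_n^\varepsilon$ satisfies \eqref{nice}, and by \eqref{moments}
\begin{equation}\label{close}
\|\mathcal S_n(h_n)-\mathcal S_n(h_n^\varepsilon)\|_{L^2}+|\mathcal I_n(h_n)-\mathcal I_n(h_n^\varepsilon)|\leq C\varepsilon .
\end{equation}

We now apply Lemma \ref{hell} to $\tau+h_n^\varepsilon$ and the triplet of $\vartheta_n$. We have $K_j(\tau+h_n^\varepsilon)=K_j(\vartheta_0)+\nabla K_j^\T e_n$. By (A2) and the inequality $|\sqrt{1+s}-1-s/2|\leq s^2$ for $|s|\leq1/2$, the quantity $D$ of that lemma is at most $(C\varepsilon+o(1))|e_n|$. Let $L_n^\varepsilon$ be the log-likelihood ratio of $\tau+h_n^\varepsilon$ with respect to $\tau$. Summing over the increments and using \eqref{hyp} and \eqref{equiv}, we get
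\[
\limsup_n\E\big(e^{L_n/2}-e^{L_n^\varepsilon/2}\big)^2\leq C\varepsilon^2 .
\]
By Steps 1 and 2, $L_n^\varepsilon=\mathcal S_n(h_n^\varepsilon)-\frac12\mathcal I_n(h_n^\varepsilon)+o_\P(1)$. Since $\mathcal I_n(h_n^\varepsilon)\leq C$, we have $\limsup_n\P(L_n^\varepsilon<-R)\leq C/R^2$ for large $R$, uniformly in $\varepsilon$. Hence, for every $\delta>0$,
\[
\lim_{\varepsilon\to0}\limsup_n\P(|L_n-L_n^\varepsilon|>\delta)=0 .
\]
Together with \eqref{close}, this transfers \eqref{concl} from $h_n^\varepsilon$ to $h_n$.
\end{proof}

We next describe the coordinates. Put $\A_{n,j}:=\{i\in\A_n:W_{i,n}\geq W_{j,n}\}$ and $\rho_n:=\min_{i\in\A_n}W_{i,n}$.

\begin{lemma}\label{chart}
We have $\rho_n=W_{0,n}\wedge W_{m',n}$, so that \eqref{cond} is equivalent to $\rho_n\to\infty$. On a neighbourhood of $\vartheta_0$ that does not depend on $n$, each $K_j$ is a $C^1$ function of $(K_i)_{i\in\A_{n,j}}$ alone.
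\end{lemma}

\begin{proof}
By construction, $\nabla K_j$ lies in the span of $(\nabla K_i)_{i\in\A_{n,j}}$. The gradients with indices $0,\dots,m'$ span $\R^{d+2}$, and their weights are at least $W_{0,n}\wedge W_{m',n}$. So the gradients indexed by those $i\in\A_n$ with $W_{i,n}\geq W_{0,n}\wedge W_{m',n}$ already span. As $\A_n$ indexes a basis, $\rho_n\geq W_{0,n}\wedge W_{m',n}$.

Conversely, by the minimality of $m'$, the gradients with indices $0,\dots,m'-1$ do not span. So $\A_n$ contains an index $l\geq m'$, and $\rho_n\leq W_{m',n}$. By the minimality of $m$, the gradients with indices $1,\dots,m-1$ do not span. So $\A_n$ contains $0$ or $m$, and $\rho_n\leq W_{0,n}$.

By (A3), the gradient of $K_j$ stays in the span of the gradients of $(K_i)_{i\in\A_{n,j}}$ near $\vartheta_0$. In the coordinates $(K_i)_{i\in\A_n}$, the other partial derivatives of $K_j$ therefore vanish. Only finitely many sets $\A_n$ and $\A_{n,j}$ can occur, so one neighbourhood works for all $n$.
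\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Sufficiency and {\rm(i)}.} Define $e_n(z)\in\R^{d+2}$ by $\nabla K_i^\T e_n(z)=z_i/\sqrt{W_{i,n}}$ for $i\in\A_n$. Then $z^\T\zeta_n=\mathcal S_n(h(e_n(z)))$ and $z^\T\Gamma_nz=\mathcal I_n(h(e_n(z)))$. Each $\nabla K_j$ is a combination of $(\nabla K_i)_{i\in\A_{n,j}}$, with coefficients taken from a finite list. Hence $|z|^2\leq Q_n(e_n(z))\leq C|z|^2$, and \eqref{equiv} gives the bounds on the eigenvalues of $\Gamma_n$.

Assume \eqref{cond} and let $(z_n)$ be bounded. Then $e_n:=e_n(z_n)=O(\rho_n^{-1/2})$ tends to zero. By the inverse function theorem, $\vartheta_n(z_n)$ is defined for large $n$ and equals $\vartheta_0+e_n+o(|e_n|)$. By Lemma \ref{chart}, $K_j$ is a $C^1$ function of coordinates whose increments tend to zero and are $O(W_{j,n}^{-1/2})$. Therefore
\[
K_j(\vartheta_n(z_n))-K_j(\vartheta_0)-\nabla K_j^\T e_n=o(W_{j,n}^{-1/2}).
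\]
So \eqref{hyp} holds, and Proposition \ref{core} gives \eqref{lan}. The second part of \eqref{concl}, with $z_n=\Gamma_n^{-1/2}z$ and $\xi=1$, shows that $\Gamma_n^{-1/2}\zeta_n\to\mathcal N(0,\mathrm{Id})$ in law. The LAN property follows with $\chi_n(z):=\vartheta_n(\Gamma_n^{-1/2}z)$.

\emph{Necessity and {\rm(ii)}.} Suppose that \eqref{cond} fails. Pass to a subsequence along which $\rho_n$ is bounded, the sets $\A_n$ and $\A_{n,j}$ are constant, and $\rho_n=W_{i_0,n}$ for a fixed $i_0\in\A_n$. For small $s\geq0$, let $\vartheta(s)$ be obtained from $\vartheta_0$ by adding $s$ to the coordinate $K_{i_0}$ and keeping the other coordinates fixed.

If $W_{j,n}>\rho_n$, then $i_0\notin\A_{n,j}$, and $K_j$ is constant along this curve by Lemma \ref{chart}. The other weights, which include $W_{m,n}$, are bounded. By (A1), (A2) and Lemma \ref{hell}, there is $s_0>0$ such that, along the subsequence,
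\begin{equation}\label{flat}
d_H\big(\P^n_{\vartheta(s)},\P^n_{\vartheta_0}\big)\leq Cs,\qquad0\leq s\leq s_0 .
\end{equation}
For every small $s>0$, the total variation distance between these two laws stays below $1/2$. No estimator can then be consistent at both $\vartheta_0$ and $\vartheta(s)$. This proves (ii).

Suppose that the LAN property nevertheless holds, with maps $\chi_n$. The image under $\chi_n$ of the open unit ball is an open neighbourhood of $\vartheta_0$ whose diameter tends to zero. For large $n$, the curve therefore leaves it at a first time $s_n$, with $s_n\to0$, and $\vartheta(s_n)=\chi_n(z_n)$ for some $z_n$ with $|z_n|=1$. By \eqref{flat}, the corresponding log-likelihood ratio tends to zero in probability along the subsequence. By the LAN property, it converges in law to $\mathcal N(-1/2,1)$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{limits} and \ref{poisson}]
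In case (i) of Corollary \ref{limits}, for large $n$ we have $W_{0,n}=n$ and $W_{l,n}=t_n\leq n$ for $l\geq1$. For bounded $z_n=(u_n,v_n,w_n)$, take $e_n=(u_n/\sqrt{t_n},v_n/\sqrt n,w_n/\sqrt{t_n})$ and $\vartheta_n=\vartheta_0+e_n$. Then $Q_n(e_n)=O(1)$. The remainder in \eqref{hyp} is zero for $j=0$ and is $o(t_n^{-1/2})$ for the other indices. Proposition \ref{core} applies, and summing Lemma \ref{info}(a) over the increments gives $\Gamma_n\to\Gamma$.

In case (ii), for large $n$ we have $W_{l,n}=\sum_k\Delta_k^{2-l}$ for $l\geq1$ and $W_{0,n}=W_{m,n}$. So \eqref{cond} holds and the stated order is admissible. Lemma \ref{info}(b) gives
\[
z^\T\Gamma_nz=\sum_{l=1}^m\frac{W_{l,n}(\nabla K_l^\T e_n(z))^2}{l!\,c^l}+o(1).
\]
If $l\notin\A$, then $\nabla K_l$ is a combination of the $\nabla K_i$ with $i\in\A$ and $i<l$. For these $i$, $W_{l,n}/W_{i,n}\leq1/\min_k\Delta_k\to0$, so the $l$-th term vanishes in the limit. If $l\in\A$, the $l$-th term equals $z_l^2/(l!\,c^l)$.

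For $\nu_\lambda=\lambda\delta_1$, we have $(K_0,K_1,K_2,K_3)=(\sigma^2,\theta,\sigma^2+\lambda,\lambda)$. Thus (A1)--(A3) hold with $(m',m)=(2,3)$ and $\varphi=1/\lambda_0$. This gives the criterion in Corollary \ref{poisson}, and its part (i) is a case of Corollary \ref{limits}(ii). In part (ii), $W_{0,n}\sim W_{2,n}\sim n/2$, $W_{1,n}=t_n$ and $W_{3,n}\to0$, so $\A_n=\{0,1,2\}$. By Lemma \ref{info}, the short gaps contribute $z_0^2/(2\sigma_0^4)+o(1)$ to $z^\T\Gamma_nz$, and the long gaps contribute $z_1^2/c+z_2^2/(2c^2)+o(1)$.
\end{proof}

\begin{remark}
For $m=3$, part (ii) of the theorem becomes false if the weight $q(y)=1+y^4$ in (A2) is replaced by $1+|y|^\beta$ with $0\leq\beta<4$. Take $\nu_\lambda(dy)=\lambda\alpha y^{-\alpha-1}{\bf 1}_{y>1}dy$ with known $\alpha\in(3\vee\beta,4)$, and take $\Delta_k=n$, so that \eqref{cond} fails. The empirical mean and variance of the increments give consistent estimators of $K_1$ and $K_2$.

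Each increment $D_k$ is a sum of $n$ independent copies of $X_1-x$, whose right tail at $y$ is equivalent to $\lambda y^{-\alpha}$ \cite{EGV}. Fix $\kappa\in(1/2,2/\alpha)$. Nagaev's theorem \cite[Theorem 1.9]{Nagaev} gives $\P(D_k-\theta n>y)\sim n\lambda y^{-\alpha}$ uniformly in $y\geq n^\kappa/2$. The empirical mean satisfies $\bar D=\theta n+O_\P(1)$, and $n^{2-\alpha\kappa}\to\infty$. Hence $n^{\alpha\kappa-2}\#\{k:D_k-\bar D>n^\kappa\}$ converges to $\lambda$ in probability, and all three parameters are consistently estimated.
\end{remark}

\end{document}
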